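# Learning Functional Logic Programs from a Fallible User

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of recursive functional logic programs when each query is left unanswered, independently and permanently, with probability η. The candidate clauses are listed explicitly, and each makes at most k calls to the predicates being learned. The parameter n bounds the number of clauses, the number and size of the goals reachable from an example, and the inverse of the error.

Under standard cryptographic assumptions, the threshold for learning is η = 1/k. Below it, the outputs of every such program can be predicted, under any distribution, in time n^{O(log n)}. Above it, polynomial time is impossible if one-way functions exist, and quasi-polynomial time is impossible if subexponentially secure pseudorandom functions exist. The exponent log n is optimal if exponentially secure pseudorandom functions exist.

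We also treat permanently wrong answers that follow a known noise law. If the guards and calls of the clauses depend only on their inputs, an error rate of 1/(4k²) can be tolerated in time n^{O(log n)}. For k = 1, any rate below 1/2 can be tolerated.

## 1 Introduction

A basic aim of Inductive Logic Programming is to obtain recursive programs from examples of their inputs and outputs. A recursive clause can be tested on its own only when the outputs of its calls are known. For this reason FOIL [Quinlan, 1990] has often been given all examples up to some size. MIS [Shapiro, 1983] and FILP [Bergadano and Gunetti, 1993] ask the user instead. FILP works with functional programs, so that each question has one answer. It completes the given examples by asking about every call that a candidate clause could make.

The same requirement appears in program synthesis, where it is known as trace completeness [Albarghouthi *et al.*, 2013; Osera and Zdancewic, 2015]. Recent work on sequential computations greatly reduces the number of questions, but still relies on correct answers [Rajaraman *et al.*, 2026].

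Bergadano and Gunetti observe that supplying examples is laborious and invites mistakes. Their guarantees nevertheless need a user who answers everything correctly. At the other extreme, with no answers at all, very simple recursive programs are cryptographically hard to learn [Cohen, 1995]. We ask where the boundary lies: *how incomplete, or how wrong, may the answers be?*

We use the random, persistent omissions of [Angluin and Slonim, 1994] and a version of the persistent noise of [Goldman *et al.*, 1993]. Particular classes are known to survive such faults, including monotone DNF and, under the uniform distribution, finite automata [Ron and Rubinfeld, 1995]. Other classes do not survive even omissions [Simon, 2004; Feldman *et al.*, 2007]. We know of no earlier guarantee for general recursive programs at a positive rate of either fault. The difficulty is that many examples may share a call. If its answer is missing or wrong, it is so for all of them, and averaging over examples does not remove the fault.

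Suppose that clauses make at most k calls. With n as in the abstract, we prove the following.

- If a fraction η < 1/k of the answers is missing, every program in the hypothesis space is learnable in time n^{O(log n)} (Theorem 1). Mutual recursion, arbitrary output types and arbitrary efficient background predicates are allowed.
- A constant rate of wrong answers can be tolerated in the same time, provided the noise law is known and guards and calls depend only on the input (Theorem 2).
- If η > 1/k, learning is cryptographically hard, even when only unit clauses are unknown (Theorem 3).
- Under an exponential security assumption, time n^{Ω(log n)} is necessary for every η > 0 (Theorem 4).

Thus linear recursion tolerates any omission rate below 1, while programs with two calls per clause need more than half of the answers in the worst case, apart from the critical rate itself.

Two restrictions apply to the positive results. The learner returns a predictor that runs without the user, and this need not be a program of the hypothesis space. Also, n counts the goals reachable under arbitrary outputs of earlier calls. Theorem 5 shows that, under the subexponential assumption, it is not enough to count those reached under the correct outputs.

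## 2 The Learning Procedure

This section gives the model and two procedures, one for missing answers and one for wrong answers. The number k and all fault rates are constants, and asymptotic notation may depend on them.

### 2.1 Programs and users

A *goal* v is a predicate to be learned, together with ground input arguments. Its intended output is f(v).

**Definition 1:** The *hypothesis space* is a list of N clauses. Running a clause on v is a deterministic computation. It makes at most k *calls* to goals below v in a fixed well-founded ordering, receives an output for each, and then fails or returns an output. Uses of background predicates do not count as calls.

A clause is *sound* if, on every goal v, it fails or returns f(v) when its calls are answered by f. We assume that for every v some sound clause c\*(v) returns an output.

The assumption holds whenever the space contains a terminating functional program for f.

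A clause is *flat* if its guard and the goals it calls depend on v alone, and it returns an output whenever the guard holds. If it receives meaningless outputs, it may return a dummy value. The usual clauses for *reverse* and *partition* are flat with k = 1. Those for *quicksort* are flat with k = 2 when *partition* and *append* are background predicates. A clause that passes the output of one call to another is not flat.

**Definition 2:** The *scope* S(x) is the least set that contains x and every goal that some clause can call when run on a member of S(x), whatever outputs its earlier calls receive.

For flat clauses, this is the set that FILP's completion visits when guards are tested first.

The learner receives correct examples (x, f(x)), with x drawn from an unknown distribution 𝒟. We let T bound |S(x)| on the support of 𝒟. The number n is at least 2, N, T and 1/ε, and it bounds the length of goals, outputs and answers in these scopes. Running a clause takes time polynomial in n, and so does listing S(x) with called goals first.

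**Definition 3:** Each goal is a *gap* with probability η, independently of the other goals and of the examples. On a goal v that is not a gap, the user answers f(v). On a gap, a *silent* user gives no answer, and a *guessing* user gives a value drawn independently from a distribution Q_v. Repeating a query repeats the response.

To *learn* is to return a predictor whose expected error under 𝒟 is at most ε. The predictor asks no queries, and time bounds include its evaluation. The usual statement with a confidence parameter follows from Markov's inequality.

### 2.2 Unfolding through missing answers

Suppose that the user answers for *reverse*([a,b,c]) and *reverse*([c]), but not for *reverse*([b,c]). We can run one candidate clause on [a,b,c], run a second on [b,c], and read the output for [c] from the answers. If the result is wrong, one of these clauses is unsound.

**Definition 4:** Let Z be a set of goals and t a table of outputs. An *unfolding* of v through Z runs a clause on v. A call to u ∉ Z receives t(u). A call to u ∈ Z is answered by running a clause on u in the same way, once for each such u. The *size* of the unfolding is the number of clause runs. It *succeeds* if none of them fails.

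An unfolding is determined by the sequence of clauses it uses. There are at most (2N)^m sequences of length between 1 and m. A successful unfolding that uses sound clauses and reads correct entries returns f(v).

**Lemma 1:** Mark each goal independently with probability at most η < 1/k. Let K(v) be the least set containing v and every marked goal called by c\*(u), under correct outputs, for u ∈ K(v). Then

$$\Pr[\,|K(v)|>m\,]\le \exp\big(-2(1-k\eta)^2m/k\big).$$

*Proof*
Explore K(v) one member at a time, revealing the marks of the goals that it calls. The first m members reveal at most km distinct marks. If |K(v)| > m, at least m of the revealed goals are marked. Their number is dominated by a binomial variable with parameters km and η, and Hoeffding's inequality gives the bound. ■

When answers may be wrong, we do not know which calls to unfold. A *description* consists of a sequence of at most m clauses and km bits saying which calls are unfolded. The other calls receive the user's answers. Let Λ(v) be the list of results for v, indexed by descriptions, with a dummy value for those that do not succeed. Then:

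- Λ(v) has at most (2N)^m 2^{km} entries;
- Λ(v) depends only on the answers in S(v) ∖ {v};
- if every wrong answer is marked and |K(v)| ≤ m, then f(v) ∈ Λ(v).

### 2.3 Learning from a silent user

The procedure keeps a table A of known outputs, a set Z of unanswered goals, and a set of *banned* clause sequences. All three are initially empty. A goal outside A and Z is *new*.

```
Predict(x):
  if x ∈ Z then fail
  t ← A
  for each new v ∈ S(x), called goals first:
      find the first unbanned sequence of length ≤ m
          that gives a successful unfolding of v through Z
      if there is none then fail, else t(v) ← its result
  return t(x)

Update(x, f(x)), executed when Predict(x) does not return f(x):
  if x ∈ Z then move x to A with output f(x)
  else
      query all new goals of S(x), and put each in A or in Z
      ban each sequence just used whose table entries are all
          confirmed by A and whose result is contradicted by A
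```

**Theorem 1:** If η < 1/k, every program in the hypothesis space can be learned from a silent user, under any distribution, in time

$$\mathrm{poly}(n)\,(2N)^{O(\log(2T/\varepsilon))}\le n^{O(\log n)}.$$

*Proof*
Mark the gaps. Choose m = O(log(2T/ε)) so that the bound of Lemma 1 is at most ε/(2T(T+1)). Put G = (2N)^m and p = (1−η)^{km+1}. Run M = ⌈2(T+1)G/(pε)⌉ rounds, each on a fresh example.

The entries of A are correct, so every banned sequence contains an unsound clause. Call a round *large* if |K(v)| > m for some v ∈ S(x). Since x is independent of the gaps, a round is large with probability at most ε/(2(T+1)). Call a round *useful* if the prediction is not f(x) and some new goal received a wrong entry in t.

Consider a mistaken round with x ∉ Z that is not useful. Predict must have failed at some v while all entries of t were correct. The clauses c\*(u) give a successful unfolding of v through Z. It is not banned, and its size is at most |K(v)| because Z consists of gaps. Hence the round is large.

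Now condition on the past and on x, and suppose the round is useful. Let v be the first goal with a wrong entry. Its unfolding read at most km entries, all correct. New goals have never been queried, so they are still gaps independently with probability η. With probability at least p, the user answers for v and for all the new goals that were read. One more sequence is then banned. There are at most G sequences, so the expected number of useful rounds is at most G/p.

A round with queries adds at most T goals to Z, and a mistake with x ∈ Z removes one. The expected number of mistakes is therefore at most

$$(T+1)\Big(\frac Gp+\frac{\varepsilon M}{2(T+1)}\Big)\le\varepsilon M .$$

Return Predict with the state it had before a uniformly chosen round. Its expected error is at most ε. ■

**Corollary 1:** Let η < 1/k. There is a constant C such that learning from a guessing user takes time n^{O(log² n)}, provided no Q_v gives any value probability above 2^{−C log³ n}. The Q_v need not be known.

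*Proof*
Draw the M examples of Theorem 1 and query their scopes. Form the lists Λ(v) with a size bound m′ = O(log² n) for which the bound of Lemma 1 is at most ε/(MT). Discard the answer for v unless it lies in Λ(v).

A guess for v is independent of Λ(v), which has 2^{O(log³ n)} entries. For large C, therefore, exactly the gaps are discarded with probability at least 1 − 2ε. Apply Theorem 1 and rescale ε. ■

### 2.4 Learning from a guessing user

Plausible wrong answers, such as a wrong Boolean value, cannot be discarded in this way.

**Theorem 2:** Suppose that the clauses are flat. Suppose that the user guesses, that η < 1 is known, and that the learner can sample each Q_v in polynomial time. Let each answer be wrong with probability at most ν, where

$$\nu<\tfrac12\qquad\text{and}\qquad \rho:=2k\sqrt{\nu(1-\nu)}<1 .$$

Then every program in the hypothesis space can be learned, under any distribution, in time n^{O(log n)}.

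The condition holds for ν ≤ 1/(4k²), and for all ν < 1/2 if k = 1. Flipping Boolean answers with probability ν is the case η = 2ν with Q_v uniform.

The procedure first replaces calls to widely shared goals by constants. These constants need not be the correct outputs. They only have to make the caller return the correct output. Along the remaining calls, the frequency of a goal grows slowly. A rare goal is therefore far from all the frequent goals at which clauses cannot be tested, and the answers in between suffice to correct its value.

**Parameters.** Increasing n if necessary, assume that it exceeds a suitable constant. Put δ = n^{−5}. Mark the wrong answers, and note that kν < 1. Choose m = O(log n) so that the bound of Lemma 1, at rate ν, is at most δ. Then Pr[f(u) ∉ Λ(u)] ≤ δ for each u. Choose d = O(log n) with d ≥ 1 and Tρ^d ≤ δ. Define

$$L=\big((2N)^m2^{km}\big)^k,\qquad \Gamma=1+\Big(\frac{1+\eta}{1-\eta}\Big)^{k+1},\qquad h=\Big\lceil\frac{32\,\Gamma^2\ln 2L}{\delta^2}\Big\rceil,$$

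$$\Delta=T(2kh)^{k+1},\quad r=\frac{2\Gamma h^2(k+1)^2\Delta}{\delta},\quad R=\frac{r^k}{\delta},\quad \sigma=\frac{\delta}{rTR},\quad \tau=\frac{\sigma}{R^d}.$$

The numbers h, Δ, r, R and 1/σ are polynomial in n, while L and 1/τ are n^{O(log n)}.

Draw M examples, with M fixed below, and query the union U of their scopes. Until the end of the proof of Theorem 2, the sample is fixed. The *weight* w(v) is the fraction of examples whose scope contains v, and the weight of a set is the sum over its members. Thus w(U) ≤ T. For any goal z, the goals v with z ∈ S(v) have total weight at most Tw(z). We merge repeated calls, so that a clause calls distinct goals, numbered by their *positions*.

**Blocks.** A call from v to u is *steep* if w(u) ≥ R·max(w(v), τ). Fix a clause c, a position i and a goal u. Let E consist of the goals in U where the guard of c holds and the i-th call is a steep call to u.

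A *core* specifies the called goal at each position in a set J ∋ i, with u at position i. While w(E) > δw(u), choose a core, with |J| as large as possible, such that the set B of members of E matching it satisfies

$$w(B)\ge r^{1-|J|}\,w(E).$$

The core with J = {i} always qualifies. Call B a *block of step i* for c, and remove it from E.

The goals that remain in E at the end are *left over* for c. Over all i and u, their weight is at most kδT. Blocks of the same clause and step are disjoint. Each has weight at least δr^{1−k}Rτ ≥ τ, so there are at most T/τ of them.

In step i, the core positions of each v ∈ B will be *pinned* to constants. A position pinned in an earlier step keeps its earlier constant. Let Free_i(v) consist of v and the goals it calls at positions that are still unpinned after step i. These sets refer to the clause c, and they do not depend on the answers.

Finally, let B_c consist of the goals in U of weight at most σ that satisfy the guard of c and are not left over. If w(B_c) ≥ δ, we regard B_c as a block of step k+1 with an empty core.

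**Lemma 2:** For every block B of step i and every goal z, the members v ∈ B with z ∈ Free_i(v) have weight at most (k+1)w(B)/r.

*Proof*
Let i ≤ k. By maximality of J, the members calling z at a given position outside J have weight less than w(B)/r. Moreover, a single member has weight at most w(u)/R ≤ w(B)/r.

Let i = k+1. All steep calls of a member are pinned, so z ∈ Free_i(v) implies w(z) ≤ Rσ. Such members have weight at most TRσ = δ/r ≤ w(B)/r. ■

**Choosing the constants.** Say that c is *violated* at v if its guard holds and it returns a value other than f(v) when it receives the constants at pinned positions and f at the others.

A *candidate* a for B chooses one description from the list of each core goal. There are at most L candidates, and B_c has just one. Let viol_v(a) indicate that c would be violated at v after pinning with a. Let e_B(a) be its weighted average over B.

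For each u ∈ U, let ans(u) be the user's answer, and let the learner draw g(u) from Q_u. The pair (ans(u), g(u)) is the *data* of u. Define a signed combination of point masses:

$$\mu_u=\frac{[\mathrm{ans}(u)]-\eta\,[g(u)]}{1-\eta}.$$

Its expectation is the point mass [f(u)].

Given values y_u for u ∈ Free_i(v), consider the indicator that c, receiving its pinned constants and these values, returns something other than y_v. Let Y_v(a) be the integral of this indicator against the product of the μ_u. The learner can compute Y_v(a), and |Y_v(a) − viol_v(a)| ≤ Γ.

For each clause, process the steps in order. In each block B, draw h members v_1, …, v_h independently, with probability proportional to weight. Let ê_B(a) be the average of the Y_{v_j}(a). Pin with the first candidate that minimizes ê_B.

The same answers are used in several steps. The next lemma shows that this does little harm, because each choice depends on few of them.

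**Lemma 3:** For each clause and step,

$$\sum_B w(B)\;\mathbb E\max_a|\hat e_B(a)-e_B(a)|\le 2\delta T .$$

*Proof*
We define two sets by induction on the step. For v in a block B of step i, let Old_i(v) be the union of the scopes of the core goals of B and the sets Dep(B′), for the earlier blocks B′ of this clause that contain v. Let Dep(B) be the union of Free_i(v_j) ∪ Old_i(v_j) over the members drawn from B.

These sets depend only on the draws of members. Given the draws, the constants chosen in B depend only on the data in Dep(B). The constants of v under a candidate a depend only on the data in Old_i(v).

Both Free_i(v) and the scopes of the core goals lie in S(v). By induction,

$$|\mathrm{Free}_i(v)\cup\mathrm{Old}_i(v)|\le T(2kh)^{i-1}.$$

Hence these sets, and all the sets Dep(B), have size at most Δ.

Fix the draws of earlier steps. Call v *tainted* if Free_i(v) meets Old_i(v). In that case Free_i(v) meets a fixed set of at most Δ goals attached to some block containing v. The sets Free_i(v) decrease with i, so Lemma 2 applies to that block. Summing over at most k+1 steps, the tainted goals have weight at most

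$$(k+1)^2\Delta T/r\le \delta T/\Gamma .$$

We use a standard consequence of Hoeffding's inequality. Consider L averages, each of h independent centered terms bounded by Γ. Their largest absolute value has expectation at most Γ√(2 ln(2L)/h) ≤ δ/4. Write

$$\hat e_B(a)-e_B(a)=\frac1h\sum_j\big(Y_{v_j}(a)-\mathrm{viol}_{v_j}(a)\big)+\Big(\frac1h\sum_j \mathrm{viol}_{v_j}(a)-e_B(a)\Big).$$

Conditioning on all the data, we see that the second part contributes at most δ/4.

For the first part, say that a *collision* occurs if Free_i(v_j) meets Free_i(v_l) ∪ Old_i(v_l) for some j ≠ l. The draws are independent. By Lemma 2, a collision has probability at most h²Δ(k+1)/r, and so contributes at most δ/2.

Fix draws without a collision. Condition on all data outside the sets Free_i(v_j) of the untainted draws. This fixes their constants. Their terms are then independent, and they are centered because the μ_u are independent with expectations [f(u)]. They contribute at most δ/4.

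Each tainted draw contributes at most Γ/h. Thus the expected maximum for B is at most δ plus Γ times the tainted fraction of B. Multiply by w(B) and sum. ■

Let V_c be the weight of the members of B_c at which c is finally violated. Estimate it by V̂_c = w(B_c)ê_{B_c}, or by 0 if w(B_c) < δ. Order the clauses by increasing V̂_c, and let c(v) be the first whose guard holds at v. A goal in U of weight at most σ is *defective* if it is left over for c(v), or if c(v) is violated there.

**Lemma 4:** The expected weight of the defective goals is O(N²Tδ).

*Proof*
A sound clause is initially violated nowhere. With probability at least 1 − kδ, a given block has a candidate that consists of the correct outputs. That candidate leaves all violations unchanged. The chosen candidate then increases the violated fraction by at most 2 max_a |ê_B(a) − e_B(a)|.

By Lemma 3, each step adds expected violated weight at most (k+4)δT. Hence 𝔼V_c ≤ k(k+4)δT for sound c. Also 𝔼|V̂_c − V_c| ≤ 2δT for every c.

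If c = c(v) for some v, then V̂_c ≤ V̂_{c\*(v)}. Therefore

$$V_c\le\sum_{c'\text{ sound}}V_{c'}+2\sum_{c'}|\hat V_{c'}-V_{c'}|.$$

The right side has expectation O(NTδ). Sum over at most N selected clauses, and add the leftover weight, which is at most NkδT. ■

**Correcting values.** Draw an edge from each v ∈ U to the goals that c(v) calls at unpinned positions. Call v a *middle* goal if τ ≤ w(v) < Rτ. For each middle goal, form the tree of paths that start there and have at most d nodes. A labelling of this tree is *admissible* if:

- a node for the goal u has a label in Λ(u);
- a node of depth less than d − 1, the root having depth 0, has the label that c(u) computes from its constants and the labels of its children;
- on each path from the root with d nodes, fewer than d/2 labels differ from the user's answers.

**Lemma 5:** All admissible labellings agree at the root. If one exists, its root label can be found in time n^{O(log n)}.

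*Proof*
If two labellings differ at a node of depth less than d − 1, they differ at one of its children. A difference at the root thus gives a path of d nodes on which they differ everywhere. One of the two then disagrees with at least d/2 of the answers on that path, a contradiction.

For the computation, work upwards. For each node and label, record the least possible maximum number of disagreements on a path from that node to depth d − 1, or −∞ if the label is attainable and there is no such path. There are at most dk^d nodes, and at most L choices of labels for the children of each. ■

The predictor stores:

- the order of the clauses;
- the cores and their constants, in order of creation;
- the root labels found for the middle goals, with a dummy value where there is none;
- the given outputs of the sample examples of weight at least τ.

It answers a stored example directly. On any other input it evaluates recursively, remembering results. At a middle goal it returns the stored label. At another goal v it runs c(v), pinning in each step according to the first core that v matches. For goals in U of weight less than τ, this reproduces the pins chosen in training.

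*Proof of Theorem 2*
Call a sample example x *good* if:

1. S(x) has no defective goal;
2. f(u) ∈ Λ(u) for all u ∈ S(x);
3. every path of d goals in S(x), all of weight at most σ, has fewer than d/2 wrong answers.

The first two conditions fail on an expected fraction O(N²Tδ) of the sample.

For the third, fix the draws of members. The graph depends only on the data in the union of the sets Dep(B_c), which has at most NΔ goals. Those of weight at most σ occur in the scopes of a fraction at most NΔσ ≤ Nδ of the examples.

Take any other example, and condition on the data in this union. At most Tk^d paths have to be considered. Each consists of distinct goals whose answers are still independent. At least half of these answers are wrong with probability at most (2√(ν(1−ν)))^d. So the third condition fails with probability at most Tρ^d ≤ δ.

The expected fraction of examples that are not good is therefore O(N²Tδ) ≤ ε/2.

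Let x be good, and let v ∈ S(x) be a middle goal. An edge leaving a nondefective goal of weight at most σ is not steep. By induction, the goals at depth j ≤ d − 1 in the tree of v have weight less than R^{j+1}τ ≤ σ. Hence f is an admissible labelling, and by Lemma 5 the stored label is f(v).

If w(x) ≥ τ, its output is stored. Otherwise, note that a goal of S(x) of weight less than τ has edges only to goals of weight less than Rτ. By induction along the well-founded ordering, the evaluation returns f(x).

The expected error on the sample is thus at most ε/2. The predictor is described by b = poly(n)/τ = n^{O(log n)} bits, and b does not depend on M. With M = O(b/ε²) examples, the expected largest difference between sample error and true error, over all such descriptions, is at most ε/2. Every step takes time polynomial in n, M and L. ■

## 3 Results on the Limits of Learning

We now show that Theorem 1 cannot be improved in its rate, in the order of its exponent, or in its definition of scope. We use a pseudorandom function F_K with keys and outputs of λ bits. Such functions exist if one-way functions do [Goldreich *et al.*, 1986; Håstad *et al.*, 1999].

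We call F *subexponentially secure* if, for some a > 0 and all large λ, no algorithm of time 2^{λ^a} distinguishes it from a random function with advantage 2^{−λ^a}. We call it *exponentially secure* if this holds with aλ in place of λ^a.

The bounds are proved for a silent user. They also hold for a user who guesses from known, efficiently samplable distributions, since the guesses can be simulated. Additional gaps can be simulated too, so we may assume η < 1.

**Lemma 6:** Let 1/k < η < 1. There is a constant C₀ with the following property. In a complete k-ary tree of depth d, fix k^{d−j} leaves, where 0 ≤ j ≤ d. Let X count those that are *joined* to the root, meaning that the whole path, including its ends, consists of gaps. Then

$$\Pr\big[X\ge\tfrac12\eta^{j+1}(k\eta)^{d-j}\big]\ge\eta^{j+1}/C_0 .$$

*Proof*
We have 𝔼X = η^{j+1}(kη)^{d−j}. Given one joined leaf, a second leaf whose path merges with it at height l needs l more gaps. Therefore

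$$\mathbb EX^2\le\mathbb EX\sum_{l=0}^d\min(k^l,k^{d-j})\,\eta^l\le\mathbb EX\,(k\eta)^{d-j}\Big(\frac{k\eta}{k\eta-1}+\frac1{1-\eta}\Big).$$

Apply the Paley–Zygmund inequality, Pr[X ≥ 𝔼X/2] ≥ (𝔼X)²/(4𝔼X²). ■

**Theorem 3:** Let η > 1/k. If one-way functions exist, no polynomial-time learner achieves error 1/2 for all programs, even if all clauses are flat and only unit clauses are unknown. If subexponentially secure pseudorandom functions exist, the same holds for time 2^{n^α}, for some α > 0.

*Proof*
*The program.* Let λ be a power of k. Put d = C log_k λ, for a large integer constant C, and W = k^d. For every binary string y of length at most λ, *layer y* consists of W complete k-ary trees of depth d. Their nodes are the goals. An inner node calls its k children.

In the layer of the empty string, a leaf s returns b_s e(s). Here b_s is an unknown bit, chosen uniformly and independently for each leaf. The vector e(s) is the unit vector of {0,1}^λ named by the last log_k λ digits of the address of s. An inner node of this layer returns the exclusive or of its children's outputs.

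In any other layer y, the i-th leaf of each tree calls the i-th root of the preceding layer, obtained by deleting the last bit of y. Every goal v of such a layer returns

$$f(v)=\bigoplus_{u\text{ called by }v}F_{f(u)}(v).$$

An example is the first root of a uniformly chosen layer of length λ. The hypothesis space has two unit clauses for each bit b_s, and three other clauses. Both N and T are polynomial in λ.

*Secret goals.* A root of the empty layer is *secret* if the leaves joined to it carry all λ unit vectors. A goal of a later layer is *secret* if it is a gap and calls a secret goal.

Apply Lemma 6 with j = 0 to the part of a tree of the empty layer that extends to depth d − log_k λ. For large C, with probability at least η/C₀, at least λ² nodes at that depth are joined to the root. For each unit vector, each such node has a leaf carrying that vector. This leaf is joined with probability η^{log_k λ} ≥ 1/λ, independently for different nodes. Some vector is then missed with probability at most λe^{−λ}. So each root of the empty layer is secret with probability at least η/(2C₀).

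Since kη > 1, we can fix j so that β = k^{−j} satisfies 2β ≤ η^{j+1}/(2C₀). The roots of the empty layer are independently secret with probability at least 2β. By Lemma 6, the same holds in a later layer, given that the preceding one has at least βW secret roots. By the Chernoff bound, along any fixed string every layer has at least βW secret roots, except with probability (λ+1)e^{−βW/4}.

*Unpredictability.* Consider a learner of time t. Draw the layer x of the test example in advance, and declare all its goals to be gaps. Except with probability t2^{−λ}, the learner meets no goal of this layer during training, and its view is unchanged. The test goal is now secret whenever the preceding layer has a secret root.

Give level 0 to the roots of the empty layer. Number the later levels so that calls go from level l+1 to level l. The examples have level λ(d+1). In experiment H_l, for each secret goal u of level less than l, replace F_{f(u)} by an independent random function Φ_u. Thus H_0 is the real experiment.

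We claim that in H_l the outputs of the secret goals of level l are independent and uniform. We also claim that they are independent of the answers at levels up to l, of those inside the empty layer, and of the other outputs at level l.

- For l = 0, choose in each secret tree one joined leaf for each unit vector. Their bits affect only their ancestors in that tree, all of which are gaps. Given all the other bits, they make the root uniform.
- For l > 0, the output of a secret goal v contains a term Φ_u(v) that is used nowhere else.

For l < λ(d+1), these outputs are never revealed and are used only as keys of F. The experiment can therefore be simulated with oracles for the keyed functions. Gaps and random values are generated when needed, and each query or example involves at most T goals. Replacing the oracles by random functions gives H_{l+1}.

Replacing one key at a time, the first and last experiments differ by at most t·poly(λ) times the advantage of a distinguisher for F of time poly(t, λ). In the last experiment, a secret test goal has a uniform output that is independent of the learner's view. Under either security assumption, the prediction is consequently correct with probability o(1). ■

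**Theorem 4:** If exponentially secure pseudorandom functions exist, then for every η > 0 learning requires time n^{Ω(log n)}, even for flat clauses with k = 1.

*Proof*
Let q be a large power of 2. Put l = ⌊log q / (2 log(1/η))⌋ and λ = l log₂ q. There are q chains of l goals. Each goal appends an unknown random string of log₂ q bits to the output of its predecessor, starting from the empty string. It has q candidate clauses. Let K_i be the output of the last goal of chain i.

An example is a uniform pair (i, z) with z ∈ {0,1}^λ. It calls the last goal of chain i and returns F_{K_i}(z). Take ε = 1/q, so that n is polynomial in q.

With probability η^l ≥ q^{−1/2}, the chain of the test example consists of gaps. Its key is then used only through F. For a small constant a′ > 0, a learner of time 2^{a′λ} errs in this case with probability at least 1/2. Its expected error is at least q^{−1/2}/2 > ε. Finally, 2^{a′λ} = n^{Ω(log n)}. ■

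**Theorem 5:** Suppose that T counted only the goals reached when all calls receive their correct outputs. Then, under the respective assumptions, the two lower bounds of Theorem 3 would hold for k = 2 and every η > 0, with clauses that are not flat.

*Proof*
Let K = (s, K′) have 2λ bits. Each of these is the exclusive or of λ unknown random bits, and each unknown bit is the output of its own goal.

We use a commitment in the manner of [Naor, 1991]. Let G be a pseudorandom generator from λ to 5λ bits, obtained from F. The background knowledge contains a random 5λ × λ binary matrix P and the string y = G(s) ⊕ PK′. By a union bound over 2^{4λ} pairs, all solutions of this equation have the same second half, except with probability 2^{−λ}.

On a uniform input x ∈ {0,1}^λ, the program assembles K in an accumulator. Each step calls one unknown bit, and then calls the next step with the updated accumulator. The last step tests whether the accumulator solves the equation. If so, it returns F applied to x, keyed by the second half. Otherwise it adds 1 to the accumulator modulo 2^{2λ} and repeats the test. This terminates because a solution exists. Under correct outputs, only O(λ²) goals are reached.

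Every goal with input x returns F_{K′}(x), whatever its accumulator. Except with probability 2λ(1−η)^λ, each bit of K depends on a gap, so K is uniform given the answered bits. We may then replace y by a random string, and afterwards F_{K′} by a random function. Its value on a fresh x is unpredictable. ■

Table 1 collects the bounds. Unless stated otherwise, the user is silent.

| *setting* | *time* | *assumption* |
|---|---|---|
| η < 1/k | n^{O(log n)} | none |
| unpredictable guesses, η < 1/k | n^{O(log² n)} | as in Corollary 1 |
| wrong answers, ν < 1/2 and 4k²ν(1−ν) < 1 | n^{O(log n)} | flat clauses, known noise law |
| η > 0 | at least n^{Ω(log n)} | exponential security |
| η > 1/k | not polynomial | one-way functions |
| η > 1/k | at least 2^{n^{Ω(1)}} | subexponential security |

Table 1.

## 4 Conclusion

We have obtained three conclusions about learning recursive programs by asking for missing examples.

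First, the completion of the examples need not be complete. For scopes of polynomial size, the tolerable rate of omissions in the worst case is set by the number of calls per clause. It does not depend on the depth of recursion or on the number of candidate clauses. The value 1/k is the percolation threshold of the k-ary tree, and Lemmas 1 and 6 are standard arguments from that subject [Lyons, 1990]. Our contribution is that the same value governs learning, although the program is unknown and goals are shared between examples.

Second, beyond this rate a program can carry a secret through a long computation whose values are otherwise exposed. The program of Theorem 3 extends the tree of keys of [Goldreich *et al.*, 1986]. Its purpose resembles that of circuits that resist random probing [Ishai *et al.*, 2003; Ajtai, 2011]. Here the program is deterministic, its values are long strings, and the construction works at every rate above the threshold.

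Third, for flat clauses, a user who is permanently wrong at a small constant rate, according to a known law, can teach a predictor that is far more accurate than the answers. Theorem 2 builds on several earlier ideas:

- The cores come from the maximality argument used for sunflowers [Erdős and Rado, 1960; Alweiss *et al.*, 2021].
- Fixing values in stages while comparing with a hybrid solution is used for dense constraint problems [Mathieu and Schudy, 2008].
- Solving constraints with noisy advice, with separate treatment of frequently shared variables, is studied in [Ghoshal *et al.*, 2024].
- Generalization follows from description length, as in [Blumer *et al.*, 1987].

Several questions remain open. We have not settled the critical rate η = 1/k. For plausible wrong answers we have not found the threshold, and we do not know whether flatness or knowledge of the noise law is necessary. Our lower bounds use long intermediate outputs, so programs with only Boolean outputs may tolerate more omissions.
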